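# On the Positive Definiteness of the Linear System in Sparse Symmetric Matrix Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toint reduced the updating of a sparse symmetric matrix, subject to a linear equation and with least change in the Frobenius norm, to a linear system of order $n$. His main theorem says that the matrix of this system is positive definite if the diagonal is free of sparsity conditions and every row of the pattern meets the support of the given vector. This note proves the theorem, under the same assumptions, from a single row of the eigenvalue equation. The row is chosen as in Gershgorin's argument, after a scaling. Both stages of the original proof, a sum-of-squares identity and the analysis of its equality case, are thereby avoided.

*Key words and phrases.* Sparse updating, least-change secant methods, diagonal dominance.

## 1. Introduction

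Quasi-Newton methods revise a matrix at each iteration so that it maps one given vector to another. For large problems the revision should respect known zeros, and in minimization it should also respect symmetry. Schubert's update [6] meets the first demand and Powell's [5] the second. Toint [9] showed how to meet both with the least change in the Frobenius norm (see also Marwil [4]). His procedure solves a sparse system $Q\lambda=r$, and it rests on his Theorem 1, a criterion for $Q$ to be positive definite.

The proof in [9] has two stages. In the first, $z^TQz$ is expanded as a double sum, symmetrized in its two indices and written as a sum of squares. This gives semidefiniteness. In the second, all the squares are supposed to vanish, and the resulting equations lead to a contradiction. Later, Dennis and Schnabel [1] derived least-change updates by projections, and Güler, Gürtuna and Shevchenko [3] treated such updates as least squares problems in the space of symmetric matrices. From that viewpoint $Q$ is a Gram matrix. This explains the first stage but leaves the second, which becomes a proof of linear independence. Steihaug [7] bounded the eigenvalues of $Q$ in order to solve the system by preconditioned conjugate gradients.

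The proof below has one stage: each eigenvalue is read off from one row of $Q$ as a sum of nonnegative terms, not all zero. Its only outside ingredient is that a real symmetric matrix with positive eigenvalues is positive definite. Examining an extreme component of an eigenvector is a classical device (see Gershgorin [2] and Taussky [8]). The contribution here is to measure the components against the given vector, in a way that also covers its zero components. I know of no earlier proof of Toint's theorem along these lines. However, I have made a line-by-line comparison only with [9]; my account of [1], [3] and [7] rests on their abstracts and on memory.

Section 2 states the problem and Toint's procedure, and Section 3 justifies the procedure. Section 4 proves the theorem and does not depend on Section 3 for that proof. Section 5 contains some remarks.

## 2. The Problem and the Updating Procedure

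Let $J$ be the set of positions at which a real $n\times n$ matrix may be nonzero. Assume that $J$ is symmetric and contains every diagonal position, and put $J_i=\{j:(i,j)\in J\}$. Let $\mathcal S$ be the space of symmetric matrices that vanish outside $J$.

Given $A\in\mathcal S$ and $x,y\in\mathbb R^n$ with $x\ne0$, one seeks the matrix $A+E\in\mathcal S$ nearest to $A$ that maps $x$ to $y$. With $r=y-Ax$, the problem is

$$\text{minimize }\ \|E\|_F^2=\sum_{i,j}E_{ij}^2\quad\text{subject to}\quad E\in\mathcal S,\quad Ex=r. \tag{1}$$

Let $x(i)$ be the vector obtained from $x$ by setting to zero the components outside $J_i$. Toint's matrix is the symmetric matrix with entries

$$Q_{ij}=x(i)_j\,x(j)_i+\|x(i)\|^2\delta_{ij},$$

where the norm is Euclidean. Written row by row, this definition is

$$(Qz)_i=\sum_{j\in J_i}x_j\,(x_jz_i+x_iz_j). \tag{2}$$

The procedure of [9] is to solve $Q\lambda=r$ and to set

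$$E_{ij}=\begin{cases}x_j\lambda_i+x_i\lambda_j,&(i,j)\in J,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

## 3. Justification of the Update

For completeness, here is a check that any solution of $Q\lambda=r$ gives, through (3), the unique solution of (1). It is the standard orthogonality argument, in the spirit of [1] and [3].

The matrix (3) lies in $\mathcal S$, and (2) shows that $Ex=Q\lambda=r$. Any other feasible matrix is $E+F$, where $F\in\mathcal S$, $F\neq0$ and $Fx=0$. Since $F$ is symmetric and vanishes outside $J$,

$$\sum_{i,j}E_{ij}F_{ij}=\sum_{i,j}(x_j\lambda_i+x_i\lambda_j)F_{ij}=2\lambda^TFx=0.$$

Hence $\|E+F\|_F^2=\|E\|_F^2+\|F\|_F^2>\|E\|_F^2$.

## 4. Positive Definiteness of the System $Q\lambda=r$

**THEOREM 1** (Toint [9]). *Let $J$ be symmetric and contain the diagonal. If $x(i)\ne0$ for every $i$, then $Q$ is positive definite.*

*Proof.* Since $Q$ is symmetric, it suffices to show that $\mu>0$ whenever $Qz=\mu z$ with $0\ne z\in\mathbb R^n$. Among the indices with $z_i\ne0$, choose one that minimizes $|x_i/z_i|$, and scale $z$ so that $z_i=1$. Then $|x_iz_j|\le|x_j|$ for every $j$ (trivially so if $z_j=0$). Hence every term of

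$$\mu=(Qz)_i=\sum_{j\in J_i}x_j\,(x_j+x_iz_j) \tag{4}$$

is nonnegative. If $x_i\ne0$, the term $j=i$ is $2x_i^2>0$. If $x_i=0$, the sum is $\|x(i)\|^2>0$. ∎

**COROLLARY** (Toint [9]). *Under the same assumptions on $J$, the matrix $Q$ is singular exactly when some $x(k)$ is zero.*

*Proof.* If $x(k)=0$, then row $k$ of $Q$ vanishes by (2). If there is no such $k$, Theorem 1 applies. ∎

The singular case of the procedure is covered as well. Let $K=\{k:x(k)=0\}$. Every $E\in\mathcal S$ has $(Ex)_k=0$ for $k\in K$, so (1) can be feasible only if $r$ vanishes on $K$. Suppose that it does.

The rows and columns of $Q$ indexed by $K$ are zero; let $Q'$ be the matrix left after deleting them. An eigenvector of $Q'$, extended by zeros, is an eigenvector of $Q$ with the same eigenvalue. The proof of Theorem 1 uses $x(i)\neq0$ only at the chosen index, which lies outside $K$ because $z_i\ne0$. Thus $Q'$ is positive definite. Solving the reduced system and putting $\lambda_k=0$ for $k\in K$ gives $Q\lambda=r$, and Section 3 applies.

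## 5. Further Remarks

The choice of row has a simple origin. Suppose that $x$ has no zero component, and let $X=\operatorname{diag}(x_1,\dots,x_n)$. The nonzero off-diagonal entries in row $i$ of $X^{-1}QX$ are the numbers $x_j^2$ with $j\in J_i$ and $j\ne i$. The diagonal entry exceeds their sum by $2x_i^2$. This matrix is therefore strictly diagonally dominant, and Gershgorin's argument would select the largest $|z_i/x_i|$. Minimizing the reciprocal ratio makes the same choice, and it remains meaningful when $x$ has zeros.

The scaling matters, because $Q$ itself need not be diagonally dominant. For example, take $n=10$, no sparsity conditions and $x=(2,1,\dots,1)^T$. Then $Q_{11}=17$, while the other entries of the first row add up to $18$.

The proof also gives a bound with no further work. Under the assumptions of Theorem 1, its last two sentences show that every eigenvalue of $Q$ satisfies

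$$\mu\ge\min_i c_i,\qquad c_i=\begin{cases}2x_i^2,&x_i\ne0,\\ \|x(i)\|^2,&x_i=0.\end{cases}$$

The smallest eigenvalue attains this bound when $J$ is the diagonal. No improvement on the bounds of [7] is claimed.

The two extensions of the theorem noted in [9, Section 5] follow in the same way. First, let the objective in (1) be $\sum t_{ij}E_{ij}^2$ with positive weights. Since $E$ is symmetric, averaging $t_{ij}$ and $t_{ji}$ does not change the objective, so assume that they are equal. Divide the $j$th term of (2), and the entry $(i,j)$ in (3), by $t_{ij}$. The new $Q$ is symmetric and each term of (4) keeps its sign, so Theorem 1 holds for it. Section 3 carries over with the inner product $\sum t_{ij}E_{ij}F_{ij}$.

Second, let $J$ be symmetric but omit some diagonal positions. The terms of (4) are still nonnegative, so $Q$ is positive semidefinite. Definiteness can fail: for $n=2$, $J=\{(1,2),(2,1)\}$ and $x=(1,1)^T$, neither $x(i)$ is zero, but all four entries of $Q$ equal $1$.

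## 6. Conclusion

Toint's theorem follows, under its original assumptions, from the row of $Qz=\mu z$ in which $|x_i/z_i|$ is least. The same row treats the reduced system and positive symmetric weights, and it gives a lower bound on the eigenvalues.
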